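# Learning Two-Body Lindbladians for Every Initial State

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning an $n$-qubit Lindbladian well enough to predict its intensive observables, such as magnetizations and energy densities, from **every** initial state. We show that polylogarithmically many experiments suffice for two-body systems with reciprocal interactions, with no assumption on geometry, degree, or sparsity. This class contains every $2$-local Hamiltonian with arbitrary single-qubit noise, as well as standard models of collective decay. For local strength $g$ and error rate $\varepsilon$, our algorithm outputs a valid Lindbladian using $\widetilde O(g^4/\varepsilon^4)$ experiments and $\widetilde O(g^3/\varepsilon^4)$ total evolution time. For a closed system, it learns the Hamiltonian to operator-norm error $\varepsilon n$. Previous Lindbladian learners need $\widetilde O(n^2)$ experiments to give such predictions for dense systems. Our algorithm is adaptive, runs in polynomial time, and uses only product Pauli preparations and measurements.

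We prove that both costs are optimal up to polylogarithmic factors when $n\ge g^2/\varepsilon^2$, even against protocols with ancillas, quantum memory, and control. We also show that no hypothesis can be dropped. Without adaptivity, or without reciprocity, the optimal experiment count is $\widetilde\Theta(ng^2/\varepsilon^2)$. Polynomially many experiments are also necessary for three-body interactions, and for predicting one prescribed qubit.

## 1 Introduction

A model of a quantum device is useful when it predicts experiments that have not been run. For a Markovian open system, the model is a Lindbladian
$$
\mathcal L(\rho)=-i\sum_{a\ne0}h_a[P_a,\rho]+\sum_{a,b\ne0}\gamma_{ab}\Big(P_a\rho P_b-\tfrac12\{P_bP_a,\rho\}\Big),\qquad \gamma\succeq0, \tag{1}
$$
where the $P_a$ are Pauli strings. A recent line of work learns the coefficients in (1) from time evolution [FMD+24, IRG+26, RIG+26, ACG+26, LTW26, MBFR26]. If each qubit interacts with a bounded number of others, the cost is logarithmic in $n$. Chen and Yu [CY26] removed all structural assumptions and found the optimal cost of estimating each coefficient to a given additive error.

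In trapped-ion crystals, optical cavities, and mean-field spin models, each qubit is weakly coupled to many others. Entrywise accuracy then says little about the dynamics. Consider
$$
H_v=\frac1n\Big(\sum_i v_iZ_i\Big)^2,\qquad v\in\{\pm1\}^n .
$$
Every coupling is $O(1/n)$, so zero is an accurate entrywise estimate. A random product state produces local fields of size $O(n^{-1/2})$, so the zero model also predicts well on average. Yet a state polarized along $v$ experiences fields of order one. A model that is valid for every initial state must therefore contain most of $v$, although typical inputs reveal very little about it. Existing algorithms obtain such a model by estimating all $\Theta(n^2)$ couplings finely.

> *Can a dense system be learned, for every initial state, from nearly as few experiments as a sparse one?*

We show that it can when the interactions are two-body and reciprocal, and that it cannot in general when either condition fails.

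### 1.1 Results

**Access model and resource measures.** We use the model of [CY26]. An experiment consists of a state preparation, one application of $e^{t\mathcal L}$, and a measurement. We count experiments $N_{\rm exp}$ and total evolution time $T_{\rm tot}$. A *product experiment* prepares a product of Pauli eigenstates and measures every qubit in a Pauli basis. Our algorithms use only product experiments. Our lower bounds allow arbitrary quantum processing between calls.

**Strength parameter.** We assume that, for each qubit, the absolute values of the coefficients involving it sum to at most a known number $g$. We call $g$ the *local strength*. It is the norm used in [LTW26], and for fixed locality it agrees with the parameter $\Lambda_{\rm loc}$ of [CY26] up to a constant. The interaction graph is unknown and may be complete.

**Prediction for every initial state.** An observable is *intensive of order $w$* if
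$$
O=\frac1n\sum_{1\le{\rm wt}(P)\le w}o_PP,\qquad \sum_{P:\ i\in{\rm supp}(P)}|o_P|\le1\quad\text{for every } i .
$$
Examples are magnetizations with arbitrary sign patterns, energy densities, and normalized structure factors.

**Problem 1.1 (Uniform prediction).** Given access to a Lindbladian $\mathcal L$ of local strength at most $g$, and given $0<\varepsilon\le g$, output a Lindbladian $\widehat{\mathcal L}$ such that
$$
\Big|\operatorname{tr}\big[O\,(e^{t\mathcal L}-e^{t\widehat{\mathcal L}})(\rho)\big]\Big|\le w\,\varepsilon t\,e^{24gt} \tag{2}
$$
for every state $\rho$, every $t\ge0$, every $w$, and every intensive observable $O$ of order $w$.

The state may be entangled and may be chosen adversarially after learning. Taking $w=1$ shows that the single-qubit marginals have trace-norm error at most $3\varepsilon te^{24gt}$ on average over the qubits.

Informally, a $2$-local Lindbladian is *reciprocal* if the influence of qubit $j$ on qubit $i$ determines the influence of $i$ on $j$ by a fixed, known rule (Definition 2.1). Every $2$-local Hamiltonian is reciprocal. It remains so under arbitrary single-qubit noise, two-qubit Pauli noise, and collective dephasing.

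**Theorem 1.2 (Learning reciprocal Lindbladians, informal version of Theorem 5.3).** *For reciprocal $2$-local Lindbladians, an adaptive algorithm solves Problem 1.1 with probability $0.99$ using product experiments, with*
$$
N_{\rm exp}=\frac{g^4}{\varepsilon^4}\operatorname{polylog}\frac{ng}{\varepsilon},\qquad T_{\rm tot}=\frac{g^3}{\varepsilon^4}\operatorname{polylog}\frac{ng}{\varepsilon}.
$$
*Its classical running time is polynomial. For a closed system it returns $\widehat H$ with $\|H-\widehat H\|\le\varepsilon n$.*

The last guarantee determines the ground energy per qubit, and the free energy per qubit at every temperature, to error $\varepsilon$. The formal theorem also allows arbitrary additional $2$-local noise of bounded degree.

**Theorem 1.3 (Lower bounds, informal version of Theorem 6.1).** *Let $\varepsilon/g$ be at most a small constant. Up to a logarithmic factor, Problem 1.1 requires*

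- *(a) $\Omega(\min\{g^4/\varepsilon^4,\ ng^2/\varepsilon^2\})$ experiments for reciprocal $2$-local Lindbladians;*
- *(b) $\Omega(ng^2/\varepsilon^2)$ experiments for the same class if the protocol is nonadaptive;*
- *(c) $\Omega(ng^2/\varepsilon^2)$ experiments for general $2$-local Lindbladians;*
- *(d) $\Omega(n^{k/2-1}g/\varepsilon)$ experiments for $k$-local Hamiltonians with dephasing, for fixed $k\ge3$;*
- *(e) $\Omega(n^2g^2/\varepsilon^2)$ experiments in the reciprocal case if (2) must also hold for one prescribed single-qubit observable.*

A nonadaptive algorithm with $\widetilde O(ng^2/\varepsilon^2)$ experiments handles all $2$-local Lindbladians (Proposition 5.4). Hence (a), (b), and (c) are tight.

### 1.2 Related work

**Hamiltonian learning.** Logarithmic dependence on $n$ is known for entrywise learning of local Hamiltonians [HKT24, HTFS23, BLMT24], even under a bound on local strength alone [LTW26]. The example $H_v$ shows that entrywise error does not control $\|H-\widehat H\|/n$ for dense interactions.

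**Lindbladian learning.** The closest results are [LTW26, MBFR26]. They control the sum of the coefficient errors at every qubit. This is stronger than (2), and costs $\widetilde O(n^2g^2/\varepsilon^2)$ experiments for dense $2$-local systems. Chen and Yu [CY26] prove that estimating even one coefficient of a $3$-local Lindbladian can cost this much. Their hard instances, like those of [LTW26], cancel a Hamiltonian signal against dissipative cross terms. We use the same kind of cancellation for Theorem 1.3(c), and we adapt their overlap argument.

| Class | Protocol | Experiments for Problem 1.1 | Reference |
|---|---|---|---|
| $2$-local, degree $d$ | nonadaptive | $\widetilde O(d^2g^2/\varepsilon^2)$ | [LTW26, MBFR26] |
| $2$-local | nonadaptive | $\widetilde O(n^2g^2/\varepsilon^2)$ | [LTW26, MBFR26] |
| $2$-local, reciprocal | adaptive | $\widetilde\Theta(\min\{g^4/\varepsilon^4,\ ng^2/\varepsilon^2\})$ | This work |
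| $2$-local, reciprocal | nonadaptive | $\widetilde\Theta(ng^2/\varepsilon^2)$ | This work |
| $2$-local | either | $\widetilde\Theta(ng^2/\varepsilon^2)$ | This work |
| $k$-local, $k\ge3$ | either | $\widetilde\Omega(n^{k/2-1}g/\varepsilon)$ | This work |

**Average-case prediction.** Huang, Chen, and Preskill [HCP23] predict local properties of arbitrary processes from $O(\log n)$ nonadaptive samples, on average over locally flat input distributions. See [CDH+24] for other product distributions. Theorem 1.3(b) shows that no nonadaptive method can achieve this for all inputs.

**Matrix recovery.** Jambulapati, Shiragur, and Sidford [JSS18] recover spectral approximations of graph Laplacians from polylogarithmically many adaptive matrix-vector products. This is the closest classical result. Their queries are noiseless. Ours have bounded inputs and inverse-polylogarithmic noise in every output coordinate. The value of access to the transpose is also known in matrix learning [AAC+25].

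### 1.3 Technical overview

**Reduction to response matrices.** The coefficient of $\sigma_i^\beta\sigma_j^\mu$ in $\mathcal L^\dagger(\sigma_i^\alpha)$ describes how qubit $j$ drives qubit $i$. These coefficients form $36$ matrices of size $n\times n$. We show that (2) follows if these matrices are accurate in *spectral norm* and the remaining two-qubit data are accurate entrywise. A product experiment gives a noisy product of a response matrix with a vector of polarizations. Reciprocity gives access to the transpose, so we may take the unknown matrix $M$ to be symmetric.

**Amplification and cancellation.** A hidden direction such as $v$ has overlap $n^{-1/2}$ with a random input. Power iteration would amplify it in $O(\log n)$ steps, as in the noisy power method [HP14]. However, $M$ may have polynomially many significant eigenvectors, localized on sets of very different sizes. The iterates would soon cease to be valid polarizations.

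We instead iterate $x\mapsto(I+zE_t)x$, where $E_t$ is proportional to the error $M-M_t$ of a model fitted at step $t$. We fit $M_t$ to fresh samples of the current iterate. A hidden direction grows until it becomes visible, and the next fit then cancels it. Since the rows of $M$ have bounded $\ell_1$ norm, each fit generalizes from polylogarithmically many samples. Every coordinate of the iterate therefore stays small.

**Bounded products have small averages.** We run the iteration for several complex gains $z$ at once, and conclude that $\prod_t(I+zE_t)$ has polynomial norm on the unit disc. The $E_t$ do not commute, but symmetry makes each factor nearly unitary for small imaginary $z$. A complex-analytic argument then shows that the average of the $E_t$ is small. This plays the role of the regret bound for matrix multiplicative weights [AK07]. The use of the imaginary axis is in the spirit of [SBT17].

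**Measurement noise.** The iteration also amplifies measurement noise, so this noise must be small in every fixed direction. We prove a dimension-free concentration bound for product states after a short Lindbladian evolution.

**Lower bounds.** All hard instances are diagonal in the computational basis. One fidelity estimate and one inequality on the hypercube give the five bounds.

### 1.4 Discussion

For entrywise learning, [CY26] finds that dissipation adds only logarithmic overhead and that locality alone gives no improvement for $k\ge3$. Uniform prediction behaves differently.

**Hamiltonian versus Lindbladian learning.** All $2$-local Hamiltonians can be learned from polylogarithmically many experiments. General $2$-local Lindbladians need nearly linearly many. The obstruction is one-way coupling, which dissipation can create and a Hamiltonian cannot.

**Locality and adaptivity help.** The cost jumps from polylogarithmic to polynomial between $k=2$ and $k=3$. For $k=2$, classical feedback between product experiments is exponentially more powerful than arbitrary entanglement without feedback. A polylogarithmic cost requires $\Omega(\log n/\log\log n)$ rounds.

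**Limitations.** Our polylogarithmic factors are large and have not been optimized. The error bound (2) grows exponentially in $gt$. The optimal exponent of $n$ for $k\ge3$ remains open. So does the optimal dependence on $\varepsilon$ for closed systems, because our lower bound (a) uses dephasing.

## 2 Background

### 2.1 Notation

Let $n\ge2$. We write $\|\cdot\|$ for the operator norm and for the norm it induces on superoperators, and $\|\cdot\|_p$ for vector norms. Row and column sums of a matrix are always sums of absolute values. If both are at most $a$, the operator norm is at most $a$. The letters $C,c$ denote positive absolute constants. The notation $\widetilde O$ hides powers of logarithms of $n$, the inverse accuracy, and the inverse failure probability.

We treat real arithmetic and semidefinite feasibility as exact. Inverse-polynomial numerical errors change only constants.

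### 2.2 Local Lindbladians

Write $\sigma^0=I$ and $\sigma^1,\sigma^2,\sigma^3=X,Y,Z$. The support of $h_a$ is ${\rm supp}(P_a)$, and the support of $\gamma_{ab}$ is ${\rm supp}(P_a)\cup{\rm supp}(P_b)$. The generator is *$k$-local* if every nonzero coefficient has support of size at most $k$.

Let $\mathcal K=\mathcal L^\dagger=\sum_S\mathcal K_S$, where $\mathcal K_S$ collects the terms with support $S$. Let $g_S$ be the sum of the absolute values of their coefficients. Local strength at most $g$ means that $\sum_{S\ni i}g_S\le g$ for all $i$. The maps $\mathcal K_S$ need not be Lindbladian generators themselves. We use the following facts.

- $e^{t\mathcal K}$ is unital and completely positive, so $\|e^{t\mathcal K}\|=1$.
- $\|\mathcal K_S\|\le2g_S$, and $\mathcal K_S$ annihilates operators that act trivially on $S$.
- For a Pauli string $P$, the operator $\mathcal K_S(P)$ is a combination of strings supported in ${\rm supp}(P)\cup S$. Its coefficients have $\ell_1$ norm at most $2g_S$.
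- For $k=2$, the symmetric matrix $G_{ij}=\sum_{S\ni i,j}g_S$ has $\|G\|\le2g$.

### 2.3 Response matrices and reciprocity

For Pauli strings with $|{\rm supp}(P)\cup{\rm supp}(Q)|\le2$, we call $\mathsf K(P,Q)=2^{-n}\operatorname{tr}(Q\,\mathcal K(P))$ a *local entry*. The *response matrices* of a $2$-local Lindbladian are
$$
J^{\alpha\beta\mu}_{ij}=\mathsf K(\sigma_i^\alpha,\sigma_i^\beta\sigma_j^\mu)\quad(i\ne j),\qquad J_{ii}^{\alpha\beta\mu}=0,
$$
for $\alpha,\mu\in\{1,2,3\}$ and $\beta\in\{0,1,2,3\}$. Only $\mathcal K_{\{i,j\}}$ contributes to the $(i,j)$ entry. These matrices are real, with row and column sums at most $2g$.

**Definition 2.1 (Reciprocity).** A *rule* assigns to each index triple $(\alpha,\beta,\mu)$ an index triple and a sign. It thereby assigns to each response matrix $J$ a signed response matrix $J^\sharp$. A $2$-local Lindbladian is *reciprocal up to degree $d$* if each difference $J^\top-J^\sharp$ has at most $d$ nonzero entries in every row and column. It is *reciprocal* if this holds with $d=0$. The learner is given the rule and $d$.

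**Example 2.2 (Hamiltonians with noise).** Let $h_{ij}^{\lambda\mu}$ be the coefficient of $\sigma_i^\lambda\sigma_j^\mu$ in a $2$-local Hamiltonian. Then $J^{\alpha\beta\mu}=\pm2h^{\lambda\mu}$ when $\{\alpha,\beta,\lambda\}=\{1,2,3\}$, with a sign depending only on the indices. The other response matrices vanish. Since $(h^{\lambda\mu})^\top=h^{\mu\lambda}$, one rule works for all Hamiltonians.

Single-qubit dissipators and dissipators with diagonal $\gamma$ map $\sigma_i^\alpha$ to an operator on qubit $i$. So do Hermitian jumps that are linear in single-qubit Paulis. None of these changes the response matrices. Adding any $2$-local dissipator of degree $d$ gives reciprocity up to degree $d$.

**Example 2.3 (Symmetric couplings).** If each $\mathcal K_{\{i,j\}}$ is invariant under exchanging $i$ and $j$, the rule $J^\sharp=J$ works. This covers spin exchange together with collective decay, when both have real symmetric coupling matrices.

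### 2.4 Derivative estimation by Chebyshev interpolation

For the nodes $t_j=\frac\tau2(1-\cos\frac{j\pi}q)$, $0\le j\le q$, there are weights $\omega_j$ such that every smooth real function $f$ satisfies
$$
\Big|f'(0)-\sum_j\omega_jf(t_j)\Big|\le\frac{\tau^q}{(q+1)!}\max_{[0,\tau]}|f^{(q+1)}|,\qquad\sum_j|\omega_j|\le\frac{3q^2}\tau .
$$
See [CY26, Section 2.5]. We apply this with $k=2$, $g=1$, and $\tau=1/200$.

If ${\rm wt}(P)\le2$, then $\|\mathcal K^r(P)\|\le2^r(r+1)!$. Indeed, $\mathcal K$ maps a string of weight $w$ to strings of weight at most $w+1$, with coefficients of $\ell_1$ norm at most $2w$. So for $f(t)=\operatorname{tr}(Ve^{t\mathcal K}(P))$, with $V$ Hermitian of trace norm at most one,
$$
\Big|f'(0)-\sum_j\omega_jf(t_j)\Big|\le10^{-q},\qquad \sum_j|\omega_j|\le W:=600q^2. \tag{3}
$$

### 2.5 Standard inequalities

Besides Hoeffding's inequality, we use the following.

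- *Bernstein's polynomial inequality.* A complex polynomial of degree $D$ that is bounded by $b$ on $[-a,a]$ has derivative at most $Db/a$ in modulus at $0$.
- *Khintchine's inequality.* A sum of $k$ independent uniform signs has expected absolute value at least $\sqrt{k/2}$.
- *Matrix Bernstein* [Tro15, Corollary 6.2.1]. Let $V$ be a random real $n\times n$ matrix with $\|V\|\le b$ and $\|\mathbb EVV^\top\|,\|\mathbb EV^\top V\|\le a$. The mean of $C(a/\eta^2+b/\eta)\log(2n/\delta)$ independent copies is within $\eta$ of $\mathbb EV$ with probability $1-\delta$.

## 3 Learning a matrix from bounded noisy queries

This section is classical.

**Definition 3.1.** A *$(\zeta,p)$-query* to a real $n\times n$ matrix $M$ takes $x\in\mathbb C^n$ with $\|x\|_\infty\le1$ and returns $Mx+\xi$. The noise $\xi$ is drawn afresh from a distribution that may depend on $x$. For every fixed $v\in\mathbb C^n$, it satisfies
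$$
\Pr\big[|v^\top\xi|>\zeta\|v\|_2\big]\le p .
$$

Fix $R=\lceil C_1\log n\rceil$ for a sufficiently large absolute constant $C_1$.

**Theorem 3.2 (Spectral-norm learning).** *Let $\eta,\delta\in(0,1)$. Suppose $M$ has row and column sums at most $1$ and $\|M-M^\top\|\le\eta/R$. A polynomial-time algorithm outputs $\widehat M$ with $\|M-\widehat M\|\le\eta$ with probability $1-\delta$. It makes $\widetilde O(\eta^{-2})$ queries, each with $\zeta\ge c\eta/R^3$ and $1/p\le{\rm poly}(n/(\eta\delta))$, in $O(R^2\log(2/\eta))$ adaptive rounds.*

### 3.1 Ordered products

**Lemma 3.3.** *Let $E_1,\dots,E_R$ be real matrices with $\|E_t\|\le1$ and $\|E_t-E_t^\top\|\le1/R$. Put $F(z)=(I+zE_R)\cdots(I+zE_1)$. Suppose that $\|F(z)\|\le e^\ell$ for $|z|\le1$, where $\ell$ is an integer with $1\le\ell\le R$. Then*
$$
\Big\|\sum_tE_t\Big\|\le22\sqrt{R\ell}.
$$

*Proof.* Fix real unit vectors $u,v$ and set $\varphi(z)=e^{Rz^2/2}u^\top F(z)v$. Then $\varphi'(0)=u^\top(\sum_tE_t)v$.

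Split $E_t$ into its symmetric and antisymmetric parts. For real $y$ with $|y|\le1$, this gives
$$
\|I+iyE_t\|\le\sqrt{1+y^2}+1/R\le e^{y^2/2}(1+1/R).
$$
Hence $|\varphi(iy)|\le e$.

Let $r=\sqrt{\ell/R}$. On $|z|\le r$ we have $|\varphi|\le e^{3\ell/2}$. By Cauchy's estimates, the Taylor polynomial of $\varphi$ of degree $2\ell$ differs from $\varphi$ on $|z|\le r/e$ by at most $e^{3\ell/2}\sum_{j>2\ell}e^{-j}\le1$. This polynomial is therefore bounded by $4$ on the segment $[-ir/e,ir/e]$. Bernstein's inequality gives $|\varphi'(0)|\le8e\ell/r\le22\sqrt{R\ell}$. ∎

### 3.2 The halving step

Suppose we know $M_0$ with $\|M-M_0\|\le\Delta$, where $\eta\le\Delta\le1$. Let $\mathcal M$ be the set of real matrices $M'$ that have row sums at most $1$ and satisfy
$$
\|M'-M_0\|\le\Delta,\qquad\|M'-M'^\top\|\le\Delta/R .
$$
This convex set contains $M$. Choose
$$
\nu=\frac1{R(2R+1)},\qquad\zeta=\frac{\Delta\nu}R,\qquad m=\Big\lceil\frac{C}{\zeta^{2}}\log\frac n\delta\Big\rceil,\qquad p=\frac\delta{100nmR^2}.
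$$

Given $M_1,\dots,M_t$ and $|z|=1$, a *trajectory of length $t$ and gain $z$* is defined by $x_0=u_0$ and
$$
x_s=x_{s-1}+\frac z{2\Delta}\big({\rm Query}(x_{s-1})-M_sx_{s-1}\big)+u_s,\qquad1\le s\le t. \tag{4}
$$
The entries of the $u_s$ are independent circular complex Gaussians of variance $\nu^2$. If some $\|x_s\|_\infty$ exceeds $1$, the trajectory aborts and outputs $0$. Otherwise it outputs $x_t$.

**Algorithm 1 (Halving the error).**

1. For $t=1,\dots,R$:
   - For each $(R+1)$th root of unity $z$, generate $m$ fresh trajectories of length $t-1$ and gain $z$.
   - Query each output $x$ once more, obtaining $y$.
   - Find $M_t\in\mathcal M$ with $\|M_tx-y\|_\infty\le\zeta$ for all these pairs $(x,y)$.
2. Return $R^{-1}\sum_{t=1}^RM_t$.

Put $E_t=(M-M_t)/(2\Delta)$. Membership in $\mathcal M$ gives $\|E_t\|\le1$ and $\|E_t-E_t^\top\|\le1/R$. Let $F_{t,s}=(I+zE_t)\cdots(I+zE_{s+1})$, with $F_{t,t}=I$. Define a seminorm on $\mathbb R^n$ by
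$$
|a|_{t,z}^2=\nu^2\sum_{s=0}^t\|a^\top F_{t,s}\|_2^2 .
$$
This is the variance that $a^\top x_t$ would have with exact queries and no aborts.

The next lemma combines Mendelson's small-ball method [Men15] with Maurey's sampling argument [Pis81].

**Lemma 3.4 (The fit generalizes).** *Fix $t<R$, the matrices $M_1,\dots,M_t$, and $z$. Suppose $|e_i|_{s,z}\le1/R$ for all $i$ and all $s\le t$. Let $x^{(1)},\dots,x^{(m)}$ be the outputs of independent trajectories of length $t$. With probability at least $1-\delta/(4R^2)$, every $a\in\mathbb R^n$ with $\|a\|_1\le2$ and $\max_l|a^\top x^{(l)}|\le2\zeta$ satisfies $|a|_{t,z}\le34\zeta$.*

*Proof.* For the analysis, continue an aborted trajectory using exact answers. Unrolling (4) gives
$$
a^\top x_t=\sum_{s=0}^ta^\top F_{t,s}u_s+\frac z{2\Delta}\sum_{s=1}^ta^\top F_{t,s}\xi_s .
$$
Fix $a$. The first sum is a circular Gaussian of variance $|a|_{t,z}^2$. The vectors $a^\top F_{t,s}$ do not depend on this trajectory. So, except with probability $Rp$, the second term has modulus at most
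$$
\frac\zeta{2\Delta}\sum_{s=1}^t\|a^\top F_{t,s}\|_2\le\frac{\zeta\sqrt R}{2\Delta\nu}|a|_{t,z}\le\tfrac14|a|_{t,z}.
$$

Apply this with $a=e_i$ at every step. The probability of an abort is at most $nR(e^{-(R-1)^2}+Rp)\le1/10$. A circular Gaussian of variance $V$ has modulus at least $\sqrt V/2$ with probability $e^{-1/4}$. Hence the actual output $x$ satisfies
$$
\Pr\big[|a^\top x|\ge\tfrac14|a|_{t,z}\big]\ge e^{-1/4}-\tfrac1{10}-Rp\ge\tfrac12 .
$$
Write ${\rm rms}(a)=(m^{-1}\sum_l|a^\top x^{(l)}|^2)^{1/2}$. By Hoeffding's inequality, this event occurs for at least $m/4$ samples except with probability $e^{-m/8}$. In that case
$$
|a|_{t,z}\le8\,{\rm rms}(a). \tag{5}
$$

Let $\mathcal N$ be the set of averages of $\lceil\zeta^{-2}\rceil$ vectors from $\{0,\pm2e_1,\dots,\pm2e_n\}$. It has at most $(2n+1)^{\lceil\zeta^{-2}\rceil}$ elements. By the choice of $m$, (5) holds on all of $\mathcal N$ with the stated probability.

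Now let $a$ be as in the statement. It is a convex combination of $0$ and the $\pm2e_i$. Sampling independently from this combination gives a random $a'\in\mathcal N$ with mean $a$. Both seminorms come from inner products and are at most $1$ on each $e_i$. Therefore $\mathbb E|a-a'|_{t,z}\le2\zeta$ and $\mathbb E\,{\rm rms}(a-a')\le2\zeta$. It follows that
$$
|a|_{t,z}\le\mathbb E\big[|a-a'|_{t,z}+8\,{\rm rms}(a-a')\big]+8\,{\rm rms}(a)\le34\zeta .\qquad∎
$$

### 3.3 The guarantee

*Proof of Theorem 3.2.* Except with probability $R(R+1)mnp\le\delta/2$, every final query in Algorithm 1 has $\|y-Mx\|_\infty\le\zeta$. On this event $M$ is feasible in every fit.

We show by induction that, for all $i$ and all gains $z$,
$$
|e_i|_{t,z}\le(2t+1)\nu\le1/R. \tag{6}
$$
The case $t=0$ is immediate. Suppose (6) holds up to $t-1$. Each row $a$ of $M-M_t$ has $\|a\|_1\le2$, and $|a^\top x|\le2\zeta$ on the samples of step $t$. Lemma 3.4 gives
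$$
|E_t^\top e_i|_{t-1,z}\le17\zeta/\Delta\le\nu .
$$
Since $F_{t,s}=(I+zE_t)F_{t-1,s}$ for $s<t$, the triangle inequality gives
$$
|e_i|_{t,z}\le|e_i|_{t-1,z}+|E_t^\top e_i|_{t-1,z}+\nu\le(2t+1)\nu .
$$
The $R(R+1)$ applications of Lemma 3.4 fail with total probability at most $\delta/2$.

Let $F(z)=F_{R,0}$. By (6), each row of $F(z)$ has Euclidean norm at most $2R+1$ whenever $z^{R+1}=1$. So $\|F(z)\|\le(2R+1)\sqrt n$ at these points. The polynomial $F$ has degree at most $R$, and discrete Fourier inversion gives the same bound for each of its coefficients. Hence $\|F(z)\|\le e^\ell$ on the unit disc, where
$$
\ell=\big\lceil\log\big((R+1)(2R+1)\sqrt n\big)\big\rceil .
$$
For large $C_1$ we have $\ell\le R/88^2$. Lemma 3.3 now yields
$$
\Big\|M-\frac1R\sum_tM_t\Big\|=\frac{2\Delta}R\Big\|\sum_tE_t\Big\|\le44\Delta\sqrt{\ell/R}\le\frac\Delta2 .
$$

Start from $M_0=0$ and $\Delta=1$. Repeat the halving step $\lceil\log_2(1/\eta)\rceil$ times, dividing the failure probability among the repetitions. Each repetition makes $O(R^3m)$ queries in at most $R^2$ rounds, and solves $R$ semidefinite programs of polynomial size. ∎

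## 4 Implementing the queries by product probing

In this section $\mathcal L$ is $2$-local with $g=1$, except in Lemma 4.2.

### 4.1 Concentration after short evolution

We use exponentially weighted Pauli norms, as in the theory of prethermalization [ADHH17]. For $O=\sum_Po_PP$, define
$$
|O|_\kappa=\sum_P|o_P|e^{\kappa\,{\rm wt}(P)},\qquad b_i^\kappa(O)=\sum_{P:\ i\in{\rm supp}(P)}|o_P|e^{\kappa\,{\rm wt}(P)},\qquad N_\kappa(O)=\|b^\kappa(O)\|_2 .
$$
We repeatedly use the inequality $we^{-aw}\le1/(ea)$ for $a>0$.

**Lemma 4.1.** *For $0\le t\le1/200$, we have $N_1(e^{t\mathcal K}O)\le2N_2(O)$.*

*Proof.* Let $1\le\kappa'<\kappa\le2$. A term $\mathcal K_S(P)$ contributes to $b_i^{\kappa'}$ only if $S$ meets ${\rm supp}(P)$ and $i\in{\rm supp}(P)\cup S$. Its strings have weight at most ${\rm wt}(P)+1$. Treating the cases $i\in{\rm supp}(P)$ and $i\in S$ separately gives
$$
b_i^{\kappa'}(\mathcal KO)\le2e^2\Big(\frac{b_i^\kappa(O)}{e(\kappa-\kappa')}+\sum_jG_{ij}b_j^\kappa(O)\Big).
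$$
Since $\|G\|\le2$, we get $N_{\kappa'}(\mathcal KO)\le36N_\kappa(O)/(\kappa-\kappa')$. Taking $r$ equal steps from $\kappa=2$ to $\kappa=1$ gives
$$
N_1(\mathcal K^rO)\le(36r)^rN_2(O)\le100^r\,r!\,N_2(O).
$$
Summing the exponential series proves the claim. ∎

**Lemma 4.2.** *Let $\mathcal L$ be $2$-local with local strength at most $g$. Let $O$ be Hermitian, and suppose that $O_s=e^{s\mathcal K}O$ has $N_1(O_s)\le1/2$ for $0\le s\le t$. Then every state $\rho$ satisfies*
$$
\operatorname{tr}\big(e^{t\mathcal L}(\rho)\,e^O\big)\le\operatorname{tr}\big(\rho\,e^{O_t}\big)\exp\Big(Cg\int_0^tN_1(O_s)^2\,ds\Big).
$$

*Proof.* For Hermitian $O$ with $N_1(O)\le1/2$, define the Hermitian operator
$$
\mathcal R(O)=\mathcal K(e^O)-\int_0^1e^{sO}\,\mathcal K(O)\,e^{(1-s)O}\,ds .
$$
We claim that
$$
\mathcal R(O)\preceq Cg\,N_1(O)^2\,e^O. \tag{7}
$$

*Commutator estimate.* Put $b=b^1(O)$. For $V=\sum_Qv_QQ$ and $0\le\kappa'\le1$,
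$$
|[O,V]|_{\kappa'}\le2\sum_Q|v_Q|e^{\kappa'{\rm wt}(Q)}\sum_{i\in{\rm supp}(Q)}b_i. \tag{8}
$$
Since $b_i\le1/2$, this is at most $|V|_\kappa/(e(\kappa-\kappa'))$ for $\kappa>\kappa'$. Taking $r$ equal steps from $1$ to $0$ gives $\|{\rm ad}_O^rV\|\le(r/e)^r|V|_1\le r!\,|V|_1$. Thus $\|e^{\theta O}Ve^{-\theta O}\|\le2|V|_1$ for $|\theta|\le1/2$. Applying (8) once more, for a Pauli string $P$ supported in a set $S$ of size at most two,
$$
\big\|e^{\theta O}[O,P]e^{-\theta O}\big\|\le4e^2\sum_{i\in S}b_i. \tag{9}
$$

*Proof of (7).* Hamiltonian terms are derivations and do not contribute to $\mathcal R$. A dissipative term $\mathcal D(V)=P_bVP_a-\frac12\{P_bP_a,V\}$ satisfies
$$
\mathcal D(VV')=\mathcal D(V)V'+V\mathcal D(V')+[P_b,V][V',P_a].
$$
Take $V=e^{sO}$ and $V'=O$, and solve the resulting differential equation for $\mathcal D(e^{sO})$. The contribution of $\mathcal D$ to $\mathcal R(O)$ is
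$$
\int_0^1[P_b,e^{sO}]\,[O,P_a]\,e^{(1-s)O}ds=\int_0^1\!\!\int_0^se^{uO}[P_b,O]\,e^{(s-u)O}[O,P_a]\,e^{(1-s)O}\,du\,ds .
$$
Multiply on both sides by $e^{-O/2}$. The integrand becomes a product of two operators of the form (9), with $\theta=u-\frac12$ and $\theta=s-\frac12$. Summing over the terms gives
$$
\|e^{-O/2}\mathcal R(O)e^{-O/2}\|\le C\sum_Sg_S\Big(\sum_{i\in S}b_i\Big)^2\le2Cg\|b\|_2^2 ,
$$
which proves (7).

*Integration.* Let $\varphi(s)=\operatorname{tr}(e^{(t-s)\mathcal L}(\rho)\,e^{O_s})$. By (7),
$$
\varphi'(s)=-\operatorname{tr}\big(e^{(t-s)\mathcal L}(\rho)\,\mathcal R(O_s)\big)\ge-CgN_1(O_s)^2\varphi(s).
$$
Integrating from $0$ to $t$ proves the lemma. ∎

**Lemma 4.3 (Dimension-free concentration).** *Let $\rho$ be a product state, possibly mixed, and let $t\le1/200$. Measure $\sigma^\alpha$ on every qubit of $e^{t\mathcal L}(\rho)$, with outcome $o\in\{\pm1\}^n$. For real $v$ with $\|v\|_2\le1/30$,*
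$$
\mathbb E\,e^{v\cdot(o-\mathbb Eo)}\le e^{C\|v\|_2^2}.
$$

*Proof.* Let $O=\sum_iv_i\sigma_i^\alpha$. Lemma 4.1 gives $N_1(O_s)\le2e^2\|v\|_2\le1/2$. By Lemma 4.2,
$$
\mathbb Ee^{v\cdot o}\le\operatorname{tr}(\rho e^{O_t})\,e^{C\|v\|_2^2}.
$$

Let $\mathcal L_0$ reset each qubit to its marginal in $\rho$ at unit rate. It has local strength $O(1)$ and fixes $\rho$. Its Heisenberg evolution replaces each nonidentity Pauli factor $\sigma$ by $e^{-s}\sigma+(1-e^{-s})aI$, where $|a|\le1$. Therefore $N_1(e^{s\mathcal K_0}O_t)\le e^{-s}N_1(O_t)$, and $e^{s\mathcal K_0}O_t$ tends to $\operatorname{tr}(\rho O_t)I$.

Apply Lemma 4.2 to $\mathcal L_0$ and $O_t$, and let the time tend to infinity. This gives $\operatorname{tr}(\rho e^{O_t})\le\exp(\operatorname{tr}(\rho O_t)+C\|v\|_2^2)$. Finally, $\operatorname{tr}(\rho O_t)=v\cdot\mathbb Eo$. ∎

### 4.2 Response queries and local entries

For $A\subseteq[n]$, let $I_A$ be the projection of $\mathbb C^n$ onto the coordinates in $A$.

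**Lemma 4.4.** *Let $J$ be a response matrix and let $[n]=A\sqcup B$. A $(\zeta,p)$-query to $I_AJI_B$, with $\zeta\le1$, can be implemented by $\zeta^{-2}\operatorname{polylog}(n/(\zeta p))$ nonadaptive product experiments of duration at most $1/200$.*

*Proof.* Real and imaginary parts can be treated separately, at the cost of constant factors in $\zeta$ and $p$. So assume that $x$ and the test vector $v$ are real. For $\beta\ne0$ and signs $a,b$, let
$$
\rho_{ab}=\bigotimes_{i\in A}\frac{I+a\sigma_i^\beta}2\otimes\bigotimes_{j\in B}\frac{I+bx_j\sigma_j^\mu}2 .
$$
This state is prepared by drawing Pauli eigenstates independently. For $i\in A$,
$$
\operatorname{tr}\big(\rho_{ab}\,\mathcal K(\sigma_i^\alpha)\big)=c_i(a)+b\sum_{j\in B}\big(J_{ij}^{\alpha0\mu}+aJ_{ij}^{\alpha\beta\mu}\big)x_j,
$$
where $c_i(a)$ does not depend on $b$. Averaging over the four sign choices with weight $ab$ isolates $J^{\alpha\beta\mu}$. Averaging with weight $b$ isolates $J^{\alpha0\mu}$.

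Estimate these derivatives using (3), with $N_0$ repetitions for each node and each sign choice. The estimate has the form $y=\sum_lc_lI_Ao^{(l)}$. Here the outcomes $o^{(l)}$ are independent and $\sum_lc_l^2\le W^2/N_0$. The bias has Euclidean norm at most $\sqrt n\,10^{-q}$, which is at most $\zeta/2$ for some $q=O(\log(n/\zeta))$.

For a unit vector $v$ and $\lambda=\sqrt{N_0}/(30W)$, Lemma 4.3 gives $\mathbb Ee^{\pm\lambda v\cdot(y-\mathbb Ey)}\le e^C$. Hence
$$
\Pr\big[|v\cdot(y-\mathbb Ey)|>\zeta/2\big]\le2e^{C-\lambda\zeta/2}.
$$
It suffices to take $N_0=O(W^2\zeta^{-2}\log^2(2/p))$. ∎

The next lemma is standard [FMD+24, MBFR26].

**Lemma 4.5.** *All local entries can be estimated to error $\eta$, with probability $1-\delta$, from $\widetilde O(\eta^{-2})$ nonadaptive product experiments of duration at most $1/200$.*

*Proof.* Prepare a uniformly random product $\psi$ of Pauli eigenstates and evolve for time $t$. Measure in uniformly random Pauli bases, obtaining the product projector $\phi$. The variable $3^{{\rm wt}(P)+{\rm wt}(Q)}\operatorname{tr}(Q\psi)\operatorname{tr}(P\phi)$ is bounded by $81$ and has mean $2^{-n}\operatorname{tr}(Qe^{t\mathcal K}(P))$. Apply (3), Hoeffding's inequality, and a union bound over the $O(n^2)$ entries. ∎

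## 5 From response matrices to dynamics

### 5.1 Stability of intensive observables

Let $\Pi_i$ be the normalized partial trace over qubit $i$, followed by tensoring with the identity there. Put $\partial_i={\rm id}-\Pi_i$. Define $\Phi=\Phi_1+\Phi_2$, where
$$
\Phi_1(O)=\Big(n\sum_i\|\partial_iO\|^2\Big)^{1/2},\qquad\Phi_2(O)=\sum_{i<j}\|\partial_i\partial_jO\| .
$$
Cauchy–Schwarz gives $\sum_i\|\partial_iO\|\le\Phi_1(O)$. An intensive observable of order $w$ has $\Phi_1\le1$ and $\Phi_2\le(w-1)/2$, so $\Phi(O)\le w$.

**Lemma 5.1.** *Let $\mathcal L$ and $\widehat{\mathcal L}$ be $2$-local. Suppose their local entries differ by at most $\eta$, and their response matrices differ by at most $\eta$ in operator norm. Then $\|(\mathcal K-\widehat{\mathcal K})O\|\le C\eta\,\Phi(O)$ for every $O$.*

*Proof.* Let $\mathcal E=\mathcal K-\widehat{\mathcal K}$, with response matrices $E^{\alpha\beta\mu}$. Define
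$$
\mathcal T_i^{\alpha\beta}(O)=\sigma_i^\beta\,\Pi_i(\sigma_i^\alpha O),\qquad\mathcal F_{ij}(O)=\sum_{\alpha,\beta,\mu}E_{ij}^{\alpha\beta\mu}\,\mathcal T_i^{\alpha\beta}(O)\,\sigma_j^\mu .
$$
The map $\mathcal T_i^{\alpha\beta}$ sends $\sigma_i^\alpha$ to $\sigma_i^\beta$ and annihilates the other three Paulis on qubit $i$. In particular, $\|\mathcal T_i^{\alpha\beta}O\|\le\|\partial_iO\|$.

The two-qubit map $\mathcal E_{\{i,j\}}-\mathcal F_{ij}-\mathcal F_{ji}$ annihilates $I$. It sends operators on $i$ to operators on $i$, and operators on $j$ to operators on $j$. Subtracting these single-qubit actions and collecting them by qubit gives
$$
\mathcal E=\sum_i\mathcal A_i+\sum_{i\ne j}\mathcal F_{ij}+\sum_{i<j}\mathcal B_{ij}.
$$
Here $\mathcal A_i=\mathcal A_i\partial_i$ acts on qubit $i$, and $\mathcal B_{ij}=\mathcal B_{ij}\partial_i\partial_j$ acts on qubits $i$ and $j$.

The Pauli matrix entries of $\mathcal A_i$ are local entries of $\mathcal E$, so $\|\mathcal A_i\|\le C\eta$. If $P$ and $Q$ are supported in $\{i,j\}$, then only $\mathcal A_i,\mathcal A_j,\mathcal F_{ij},\mathcal F_{ji}$, and $\mathcal B_{ij}$ contribute to the $(P,Q)$ entry of $\mathcal E$. Hence $\|\mathcal B_{ij}\|\le C\eta$ as well. The first and third sums, applied to $O$, therefore have norm at most $C\eta\Phi(O)$.

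For any matrix $E$ and operators $U_i,V_j$, factoring the sum as a row, the matrix $E\otimes I$, and a column gives
$$
\Big\|\sum_{i,j}E_{ij}U_iV_j\Big\|\le\|E\|\Big(\sum_i\|U_i\|^2\Big)^{1/2}\Big(\sum_j\|V_j\|^2\Big)^{1/2}. \tag{10}
$$
So the middle sum contributes at most $36\eta\,\Phi_1(O)$. ∎

The next estimate is of Lieb–Robinson type (compare [NVZ11]). It uses positivity only for the full semigroup.

**Lemma 5.2.** *If $\mathcal L$ is $2$-local with local strength at most $g$, then $\Phi(e^{t\mathcal K}O)\le e^{24gt}\Phi(O)$.*

*Proof.* Put $O_s=e^{s\mathcal K}O$. For any superoperator $\partial$, Duhamel's formula and contractivity give
$$
\|\partial O_t\|\le\|\partial O\|+\int_0^t\|[\partial,\mathcal K]O_s\|\,ds. \tag{11}
$$
The commutator $[\partial_i,\mathcal K_S]$ vanishes unless $i\in S$. It has norm at most $4g_S$ and annihilates operators that are trivial on $S$. Also $\|V-\prod_{l\in S}\Pi_lV\|\le\sum_{l\in S}\|\partial_lV\|$. Therefore
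$$
\|[\partial_i,\mathcal K_S]V\|\le4g_S\sum_{l\in S}\|\partial_lV\|. \tag{12}
$$
With $\|G\|\le2g$, this yields $\Phi_1(O_t)\le\Phi_1(O)+8g\int_0^t\Phi_1(O_s)\,ds$.

Now take $\partial=\partial_i\partial_j$. If $i\in S$ and $j\notin S$, then $[\partial_i\partial_j,\mathcal K_S]=[\partial_i,\mathcal K_S]\partial_j$. By (12), these terms, summed over all pairs and both orders, contribute at most
$$
\sum_j\sum_{S\not\ni j}4|S|\,g_S\sum_{l\in S}\|\partial_l\partial_jO_s\|\le16g\,\Phi_2(O_s).
$$
For $S=\{i,j\}$, the argument for (12) gives the bound $16g_S(\|\partial_iO_s\|+\|\partial_jO_s\|)$. These terms sum to at most $16g\,\Phi_1(O_s)$.

Thus $\Phi(O_t)\le\Phi(O)+24g\int_0^t\Phi(O_s)\,ds$, and Grönwall's inequality completes the proof. ∎

Under the hypotheses of both lemmas, the identity
$$
e^{t\mathcal K}-e^{t\widehat{\mathcal K}}=\int_0^te^{(t-s)\widehat{\mathcal K}}(\mathcal K-\widehat{\mathcal K})e^{s\mathcal K}\,ds
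$$
gives
$$
\big\|(e^{t\mathcal K}-e^{t\widehat{\mathcal K}})O\big\|\le C\eta\,t\,e^{24gt}\,\Phi(O). \tag{13}
$$
This is an operator-norm bound, so it applies to every initial state.

### 5.2 The algorithm and guarantee

**Theorem 5.3 (Learning reciprocal Lindbladians).** *Let $\mathcal L$ be $2$-local, with local strength at most $g$, and reciprocal up to degree $d$. For $0<\varepsilon\le g$ and $\delta\in(0,1)$, there is an algorithm that solves Problem 1.1 with probability $1-\delta$. Its output is a valid $2$-local Lindbladian of local strength at most $g$. It uses product experiments in polylogarithmically many rounds, with*
$$
N_{\rm exp}=\widetilde O\Big(\frac{g^4}{\varepsilon^4}+\frac{d^2g^2}{\varepsilon^2}\Big),\qquad T_{\rm tot}\le\frac{N_{\rm exp}}{200g}.
$$
*Its classical running time is polynomial in $n$, $g/\varepsilon$, and $\log(1/\delta)$. If $\mathcal L$ is promised to be generated by a traceless Hamiltonian $H$, the algorithm returns a Hamiltonian with $\|H-\widehat H\|\le\varepsilon n$.*

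*Proof.* Rescale time so that $g=1$. Let $L=\lceil\log_2n\rceil$ and $\eta=c\varepsilon/L$. Label the qubits by distinct $L$-bit strings. Each bit defines two ordered partitions $(A,B)$ of the qubits. Divide the failure probability equally among the $O(L)$ subroutines below.

*Step 1. Local entries.* Use Lemma 4.5 with accuracy $\eta'=\eta/(4(d+1)R)$. For each response matrix $J$, this estimates $D=J^\top-J^\sharp$ entrywise to error $2\eta'$. Set the estimates of magnitude at most $2\eta'$ to zero, and call the result $\widehat D$. Then $D-\widehat D$ vanishes outside the support of $D$ and has entries of size at most $4\eta'$. Its row and column sums are at most $\eta/R$.

*Step 2. Response blocks.* For each $J$ and each of the $2L$ partitions, let
$$
M=I_AJI_B+I_B(J^\sharp+\widehat D)I_A .
$$
Since $J^\sharp+\widehat D=J^\top-(D-\widehat D)$, the matrix $M$ has row and column sums at most $3$, and $\|M-M^\top\|\le\eta/R$. The matrix $\widehat D$ is known, so two uses of Lemma 4.4 implement a query to $M$. Apply Theorem 3.2 to $M/3$. This estimates $I_AJI_B$ to error $3\eta$ in operator norm.

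*Step 3. A valid generator.* Find a $2$-local Lindbladian $\widehat{\mathcal L}$ of local strength at most $1$ such that

- its local entries are within $\eta$ of the estimates from Step 1, and
- its blocks $I_A\widehat JI_B$ are within $3\eta$ of the estimates from Step 2.

This is a semidefinite program with $O(n^2)$ coefficients, and $\mathcal L$ is feasible.

*Step 4. Correctness.* Let $E=J-\widehat J$. For the partition given by bit $l$, let $\mathcal C_l(E)=I_AEI_A+I_BEI_B$. Each $\mathcal C_l$ is a contraction, and $\|E-\mathcal C_lE\|\le6\eta$. The product $\mathcal C_1\cdots\mathcal C_L$ extracts the diagonal of $E$, which is zero. Hence
$$
\|E\|=\Big\|\sum_{l=1}^L\mathcal C_1\cdots\mathcal C_{l-1}(E-\mathcal C_lE)\Big\|\le6L\eta=6c\varepsilon .
$$
The local entries of $\mathcal L$ and $\widehat{\mathcal L}$ differ by at most $2\eta$. For small $c$, (13) gives (2).

For a closed system, impose $\widehat\gamma=0$ in Step 3. By Example 2.2, each of the nine coupling matrices has error $O(c\varepsilon)$ in operator norm. Each single-qubit field is half a local entry, up to sign. Inequality (10) gives $\|H-\widehat H\|\le\varepsilon n$.

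*Cost.* Step 1 uses $\widetilde O((d+1)^2/\varepsilon^2)$ experiments. Step 2 makes $\widetilde O(\varepsilon^{-2})$ queries, each costing $\widetilde O(\varepsilon^{-2})$ experiments. Every experiment lasts at most $1/200$. ∎

**Proposition 5.4 (General $2$-local Lindbladians).** *Problem 1.1 can be solved for all $2$-local Lindbladians by $\widetilde O(ng^2/\varepsilon^2)$ nonadaptive product experiments, each of duration at most $1/(200g)$.*

*Proof.* Follow the preceding proof, using accuracy $\eta$ in Step 1 and replacing Step 2 as follows. Draw $x\in\{\pm1\}^n$ uniformly. Form the estimate $y$ from the proof of Lemma 4.4, with $N_0=1$ and with $q$ chosen so that $n10^{-q}\le\eta$.

The matrix $V=yx^\top$ satisfies $\|\mathbb EV-I_AJI_B\|\le\eta$. Since $\|y\|_\infty\le W$, we have $\|V\|\le nW$ and $\|\mathbb EV^\top V\|\le nW^2$. Lemma 4.3 bounds the covariance of $y$ given $x$ by $CW^2I$. Together with $\|J\|\le2$, this gives $\|\mathbb EVV^\top\|=n\|\mathbb Eyy^\top\|\le CnW^2$. By matrix Bernstein, the mean of $\widetilde O(n/\eta^2)$ copies estimates $I_AJI_B$ to error $2\eta$. ∎

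## 6 Lower bounds for uniform prediction

A protocol may now use ancillas, quantum memory, and arbitrary operations between calls. Durations may depend on earlier measurement outcomes. The budgets $N_{\rm exp}$ and $T_{\rm tot}$ hold on every run. A protocol has *$r$ rounds* if its calls form $r$ layers, with the calls of each layer acting in parallel on disjoint registers. Nonadaptive means $r=1$.

**Theorem 6.1.** *Let $n\ge48$ and $0<\varepsilon\le g/72$. A protocol that solves Problem 1.1 with probability $3/4$ has $T_{\rm tot}=\Omega(T_0)$ and $N_{\rm exp}\log(12nN_{\rm exp})=\Omega(gT_0)$ in each of the following cases.*

- *(a) For reciprocal $2$-local Lindbladians, $T_0=\min\{g^3/\varepsilon^4,\ ng/\varepsilon^2\}$.*
- *(b) For the same class and $r$ rounds, $T_0=(g/\varepsilon^2)\big((1+n/144)^{1/r}-1\big)$.*
- *(c) For general $2$-local Lindbladians, $T_0=ng/\varepsilon^2$.*
- *(d) For $k$-local Hamiltonians with single-qubit dephasing, where $k\ge3$ is fixed and $\varepsilon\le g/(72k)$, $T_0=n^{k/2-1}/\varepsilon$.*
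- *(e) For reciprocal $2$-local Lindbladians, if (2) is also required for $O=X_1$ with $w=1$, then $T_0=n^2g/\varepsilon^2$.*

### 6.1 A common overlap bound

Let $F$ denote the root fidelity. A *diagonal* Lindbladian has a Hamiltonian and jump operators that are diagonal in the basis $|z\rangle$, $z\in\{\pm1\}^n$. Write $h(z)$ for the energy and $j(z)$ for the vector of jump eigenvalues. For two such generators, put
$$
\Gamma(z)=i\big(h'(z)-h(z)\big)+\tfrac12\|j(z)\|_2^2+\tfrac12\|j'(z)\|_2^2-\langle j(z),j'(z)\rangle .
$$
For a stretch of consecutive calls, let $\tau(z)$ be the expected sum of the durations, each weighted by the population of $|z\rangle$ in that call's input. Define $\tau'$ in the same way under the second generator. Each sums over $z$ to at most $T_{\rm tot}$.

**Lemma 6.2.** *During the stretch, the fidelity between the protocol's states under the two generators decreases by at most $\sum_z|\Gamma(z)|\sqrt{\tau(z)\tau'(z)}$.*

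*Proof.* We track purifications as in [CY26]. At the start of the stretch, choose purifications whose overlap equals the fidelity. Dilate each call by
$$
V_t|z\rangle=e^{-ith(z)}|z\rangle\otimes|\sqrt t\,j(z)\rangle,
$$
where the last factor is a multimode coherent state. Then $V_t^\dagger V_t'=\sum_ze^{-t\Gamma(z)}|z\rangle\langle z|$. Since $\operatorname{Re}\Gamma\ge0$, we have $|1-e^{-t\Gamma}|\le t|\Gamma|$.

Known operations preserve the overlap. Consider a call of duration $t$ on a given classical history. Let $\psi_z,\psi_z'$ be the components of the two purifications with this history and with input $|z\rangle$. The call changes the overlap by at most $t\sum_z|\Gamma(z)|\,\|\psi_z\|\|\psi'_z\|$. Sum over calls and histories, and apply Cauchy–Schwarz. The final fidelity is at least the modulus of the final overlap. ∎

**Lemma 6.3.** *Let $v$ be uniform in $\{\pm1\}^D$, and let $v^l$ be $v$ with coordinate $l$ flipped. For states $\rho_v$, put $\chi=\mathbb E_{v,l}[1-F(\rho_v,\rho_{v^l})]$. Any fixed measurement of $\rho_v$ with outcome $z\in\{\pm1\}^D$ satisfies*
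$$
\mathbb E\,(v\cdot z)^2/D^2\le2\chi+2/D .
$$

*Proof.* Let $f_z(v)=\sqrt{\Pr[z\mid v]}$, viewed in $L^2$ of the uniform measure. Define $(Q_lf)(v)=(f(v)-f(v^l))/2$ and $a_l=z_lv_lQ_l$. Then $a_l+a_l^\dagger$ is multiplication by $z_lv_l$. Also $[a_l,a_l^\dagger]=I-2Q_l\preceq I$, and operators with different indices commute. For $a=\sum_la_l$, it follows that
$$
\|(v\cdot z)f_z\|^2\le2\|af_z\|^2+2\|a^\dagger f_z\|^2\le4\|af_z\|^2+2D\|f_z\|^2\le4D\sum_l\|Q_lf_z\|^2+2D\|f_z\|^2 .
$$
Measurement does not decrease fidelity, so $\sum_{z,l}\|Q_lf_z\|^2\le D\chi/2$. Summing over $z$ proves the claim. ∎

In particular, for $D\ge24$ and any estimate $\hat v$ obtained from $\rho_v$,
$$
\Pr\big[|v\cdot\hat v|\ge D/2\big]\ge\tfrac23\quad\Longrightarrow\quad\chi\ge\tfrac1{24}. \tag{14}
$$

### 6.2 Lower bounds on total evolution time

We prove the time bounds of Theorem 6.1 already for success probability $2/3$. Put
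$$
T=T_{\rm tot},\qquad m=\lfloor n/2\rfloor,\qquad\kappa=g/6,\qquad\theta=12\varepsilon\le\kappa .
$$
Fix disjoint sets $A,B$ of $m$ qubits each. Every instance includes the dephasing jumps $\sqrt\kappa Z_i$ on all $n$ qubits.

**Decoding.** Each family is indexed by a sign vector $v$. When $B$ is in the basis state $z$, each qubit $i\in A$ precesses under a field $f_v(z)_iZ_i$. From the protocol's output, choose any $\hat v$ for which that output satisfies the required guarantee. On success such a $\hat v$ exists.

Prepare $A$ in the $+1$ eigenstates of $Y$, and take $O=n^{-1}\sum_{i\in A}\pm X_i$. The initial slope of $\langle X_i\rangle$ is $-2f_v(z)_i$. Letting $t\to0$ in (2), for both $v$ and $\hat v$, gives
$$
\|f_v(z)-f_{\hat v}(z)\|_1\le\varepsilon n\le\theta m/4\qquad\text{for all } z. \tag{15}
$$

**Absorbing a coupling into the dephasing.** Suppose two instances have only the dephasing jumps, and $h'-h=\kappa\,z^\top Qz$ for a real symmetric matrix $Q$. As in noisy metrology [DCS17, ZZPJ18], we may mix the jumps by a unitary without changing the generator. Take $j=\sqrt\kappa\,z$ and $j'=\sqrt\kappa\,e^{iQ}z$. Then
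$$
|\Gamma(z)|=\kappa\,\big|z^\top(I+iQ-e^{iQ})z\big|\le\tfrac\kappa2\|Qz\|_2^2. \tag{16}
$$
In particular, flipping the sign of one coupling $\lambda Z_iZ_l$ gives $|\Gamma|\le\lambda^2/\kappa$.

*Proof of (a).* Let $d=\min\{m,\lfloor\kappa^2/\theta^2\rfloor\}$, and fix a $d$-regular bipartite graph between $A$ and $B$. Take
$$
H_v=\frac\theta{\sqrt d}\sum_{\text{edges }(i,l)}v_{il}Z_iZ_l .
$$
The local strength is at most $2\kappa$, and the generator is reciprocal by Example 2.2.

Let $k_i$ count the edges at $i\in A$ on which $v$ and $\hat v$ differ. Average (15) over $z$ and use Khintchine's inequality:
$$
\frac{\theta m}4\ge\sum_i\frac{2\theta}{\sqrt d}\sqrt{\frac{k_i}2}\ge\frac{\theta}d\sum_ik_i .
$$
Thus $v\cdot\hat v\ge md/2$. Lemma 6.2 and (16) give $\chi\le T\theta^2/(\kappa d)$. By (14), $T\ge\kappa d/(24\theta^2)$. ∎

*Proof of (b).* Take $h_v(z)=\frac\theta m(v_A\cdot z_A)(v_B\cdot z_B)$. This generator is reciprocal, with local strength at most $2\kappa$. Inequality (15) at $z=v_B$ gives
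$$
(v_A\cdot\hat v_A)(v_B\cdot\hat v_B)\ge3m^2/4 .
$$
Define $\chi_A$ and $\chi_B$ as in Lemma 6.3, with the flipped coordinate restricted to $A$ and to $B$. Applying (14) to each half shows that both are at least $1/24$ at the end.

Flipping a sign $l\in A$ corresponds to $Q=-\frac{\theta v_l}{\kappa m}(e_lv_B^\top+v_Be_l^\top)$. By (16),
$$
|\Gamma(z)|\le\frac{\theta^2}{2\kappa}\Big(\frac{(v_B\cdot z_B)^2}{m^2}+\frac1m\Big).
$$
So a call is informative only to the extent that its input is already correlated with $v$. We bound the growth of this correlation round by round, in the spirit of the classical argument in [SER18].

At the start of a round, consider the following measurement. Select a call with probability equal to its duration divided by $T$, and measure its input in the computational basis. With the remaining probability, return an arbitrary string. This measurement does not depend on $v$, and its outcome distribution dominates $\tau/T$. Lemma 6.3, applied for each fixed $v_A$, gives
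$$
\mathbb E_v\sum_z\tau(z)\,\frac{(v_B\cdot z_B)^2}{m^2}\le T\Big(2\chi_B+\frac2m\Big).
$$
Use Lemma 6.2 with $\sqrt{\tau\tau'}\le(\tau+\tau')/2$. The round increases $\chi_A$ by at most $(T\theta^2/\kappa)(\chi_B+2/m)$. The same holds with $A$ and $B$ exchanged.

The quantity $(\chi_A+\chi_B)/2+2/m$ starts at $2/m$ and grows by a factor of at most $1+T\theta^2/\kappa$ per round. Hence
$$
(1+T\theta^2/\kappa)^r\ge1+m/48\ge1+n/144 .\qquad∎
$$

*Proof of (c).* We use a cascaded coupling [Car93, MC15]. Let
$$
U=\frac1{\sqrt m}\sum_{i\in A}Z_i,\qquad V_v=\frac1{\sqrt m}\sum_{l\in B}v_lZ_l .
$$
Take $H_v=\frac\theta2UV_v$, and add the jump $\sqrt\kappa\,U+\frac{i\theta}{2\sqrt\kappa}V_v$. This jump is linear in single-qubit Paulis, so the generator is $2$-local. Its local strength is at most $3\kappa+\theta/2+\kappa\le g$.

When $B$ is in a basis state, $V_v$ is a scalar. The jump then adds $\frac\theta2UV_v$ to the Hamiltonian, so $f_v(z)_i=\theta\,(v\cdot z)/m$. Inequality (15) at $z=v$ gives $v\cdot\hat v\ge3m/4$.

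For two instances $v$ and $v'$,
$$
h'-h=\tfrac\theta2U(V_{v'}-V_v)=\operatorname{Im}\langle j,j'\rangle .
$$
The imaginary part of $\Gamma$ therefore cancels. If $v$ and $v'$ differ in one sign, then $\Gamma=\frac12\|j-j'\|_2^2=\theta^2/(2\kappa m)$ for every $z$. Lemma 6.2 and (14) give $T\ge\kappa m/(12\theta^2)$. ∎

*Proof of (d).* Compare $h=0$ with
$$
h_v(z)=\theta m^{1-k}(v_A\cdot z_A)(v_B\cdot z_B)^{k-1}.
$$
The local strength is at most $(k-1)\theta+\kappa\le g$. Since $\|f_v(v_B)\|_1=\theta m$, the argument for (15) shows that no output is valid for both instances. Their final states have trace distance at least $1/3$, and hence fidelity at most $\sqrt{8/9}$.

Here $\Gamma=ih_v$. Let $\tau$ belong to the instance $h=0$, so that it does not depend on $v$. For every $z$, we have $\mathbb E_vh_v(z)^2=O(\theta^2m^{2-k})$. Lemma 6.2 and Cauchy–Schwarz give
$$
1-\sqrt{8/9}\le\sqrt T\Big(\sum_z\tau(z)\,\mathbb E_vh_v(z)^2\Big)^{1/2}=O\big(T\theta m^{1-k/2}\big).\qquad∎
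$$

*Proof of (e).* Let $1\in A$ and take $H_v=\frac\theta mZ_1\sum_{l\in B}v_lZ_l$. The guarantee for $X_1$, at $z=v$ and $t\to0$, gives $\theta(1-v\cdot\hat v/m)\le\varepsilon$. Lemma 6.2 and (16) give $\chi\le T\theta^2/(\kappa m^2)$. By (14), $T\ge\kappa m^2/(24\theta^2)$. ∎

### 6.3 Lower bounds on experiment count

In every instance above, the dephasing commutes with the rest of the generator. Over time $t$, it dephases each qubit completely with probability $1-e^{-2\kappa t}$. Once all qubits are dephased, the rest of the generator acts trivially.

Let $t_*=\log(12nN_{\rm exp})/(2\kappa)$. Replace every call longer than $t_*$ by the complete dephasing channel, which does not depend on the instance. This changes the success probability by at most $N_{\rm exp}\,ne^{-2\kappa t_*}=1/12$, and it adds no rounds. The new protocol succeeds with probability at least $2/3$ and has total evolution time at most $N_{\rm exp}t_*$. The bounds of Section 6.2 give $N_{\rm exp}t_*=\Omega(T_0)$. This completes the proof of Theorem 6.1. ∎

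## References

[AAC+25] N. Amsel, P. Avi, T. Chen, F. Duman Keles, C. Hegde, C. Musco, C. Musco, D. Persson. Query efficient structured matrix learning. arXiv:2507.19290.

[ACG+26] I. Arad, Z. Chen, N. Guo, P. Rebentrost, Z. Yu. Near-optimal learning of local Lindbladians. arXiv:2606.20535.

[ADHH17] D. Abanin, W. De Roeck, W. W. Ho, F. Huveneers. A rigorous theory of many-body prethermalization for periodically driven and closed quantum systems. *Commun. Math. Phys.* 354, 2017.

[AK07] S. Arora, S. Kale. A combinatorial, primal-dual approach to semidefinite programs. STOC 2007.

[BLMT24] A. Bakshi, A. Liu, A. Moitra, E. Tang. Structure learning of Hamiltonians from real-time evolution. FOCS 2024.

[Car93] H. J. Carmichael. Quantum trajectory theory for cascaded open systems. *Phys. Rev. Lett.* 70, 1993.

[CDH+24] S. Chen, J. de Dios Pont, J.-T. Hsieh, H.-Y. Huang, J. Lange, J. Li. Predicting quantum channels over general product distributions. Preprint, 2024.

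[CY26] Z. Chen, Z. Yu. Learning arbitrary Lindbladians from time evolution. arXiv:2607.28610.

[DCS17] R. Demkowicz-Dobrzański, J. Czajkowski, P. Sekatski. Adaptive quantum metrology under general Markovian noise. *Phys. Rev. X* 7, 2017.

[FMD+24] D. Stilck França, L. Markovich, V. Dobrovitski, A. Werner, J. Borregaard. Efficient and robust estimation of many-qubit Hamiltonians. *Nat. Commun.* 15, 2024.

[HCP23] H.-Y. Huang, S. Chen, J. Preskill. Learning to predict arbitrary quantum processes. arXiv:2210.14894.

[HKT24] J. Haah, R. Kothari, E. Tang. Learning quantum Hamiltonians from high-temperature Gibbs states and real-time evolutions. *Nat. Phys.* 20, 2024.

[HP14] M. Hardt, E. Price. The noisy power method: a meta algorithm with applications. NeurIPS 2014.

[HTFS23] H.-Y. Huang, Y. Tong, D. Fang, Y. Su. Learning many-body Hamiltonians with Heisenberg-limited scaling. *Phys. Rev. Lett.* 130, 2023.

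[IRG+26] P. Ivashkov, N. Romanov, W. Gong, A. Gu, H.-Y. Hu, S. F. Yelin. Ansatz-free learning of Lindbladian dynamics in situ. arXiv:2603.05492.

[JSS18] A. Jambulapati, K. Shiragur, A. Sidford. Efficient structured matrix recovery and nearly-linear time algorithms for solving inverse symmetric M-matrices. arXiv:1812.06295.

[LTW26] L. Lewis, E. Tang, J. Wright. Learning the structure of open quantum systems. arXiv:2606.30358.

[MBFR26] T. Möbus, T. Bergamaschi, D. Stilck França, C. Rouzé. Robust structure learning of $k$-local Lindbladians. arXiv:2606.23652.

[MC15] A. Metelmann, A. A. Clerk. Nonreciprocal photon transmission and amplification via reservoir engineering. *Phys. Rev. X* 5, 2015.

[Men15] S. Mendelson. Learning without concentration. *J. ACM* 62, 2015.

[NVZ11] B. Nachtergaele, A. Vershynina, V. Zagrebnov. Lieb–Robinson bounds and existence of the thermodynamic limit for a class of irreversible quantum dynamics. *Contemp. Math.* 552, 2011.

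[Pis81] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[RIG+26] N. Romanov, P. Ivashkov, W. Gong, I. Kannan, A. Gu, H.-Y. Hu, S. F. Yelin. Learning arbitrary Lindbladians with quantum error correction. arXiv:2606.18188.

[SBT17] D. Sutter, M. Berta, M. Tomamichel. Multivariate trace inequalities. *Commun. Math. Phys.* 352, 2017.

[SER18] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC 2018.

[Tro15] J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.

[ZZPJ18] S. Zhou, M. Zhang, J. Preskill, L. Jiang. Achieving the Heisenberg limit in quantum metrology using quantum error correction. *Nat. Commun.* 9, 2018.
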